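\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\OO}{\mathbb O}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Ii}{\mathcal I}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\vt}{\vartriangle}
\newcommand{\ii}{\mathbf i}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Kernel estimation with an unstable pole]{Kernel estimation in bifurcating autoregressive processes with an unstable pole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Gaussian bifurcating autoregressive process with coefficients $0<a_1<1<a_0$ and give an almost sure expansion of the empirical distribution of generation $n$. On an open set of parameters, the leading error comes from no isolated eigenvalue and has order $\lambda^n n^{-3/2}$. Its coefficient does not converge: it is a random periodic function, with no vanishing Fourier coefficient, read along a rotation of the circle. We deduce the exact range of bandwidths for which the kernel estimator of the mother-daughters density is asymptotically normal, and its behavior outside this range. We also find the exact normalization of the estimator of the transition density, even for transient lineages.
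\end{abstract}

\maketitle

\section{Introduction}

Bitseki Penda \cite{BP} proves central limit theorems for kernel estimators in bifurcating Markov chains under the condition $2\alpha^2<2^{3\gamma}$ (in dimension one), where $\alpha$ is the ergodic rate and $2^{-n\gamma}$ is the bandwidth. One of the simulations in \cite[Section 5.3]{BP} uses an autoregression with coefficients $(1.2,0.7)$. One pole is then explosive although a typical lineage is stable, and the theorems of \cite{BP} do not apply (Remark \ref{rem:fail}). In this article we ask what the error of the estimators is in such a model, and what takes the place of $\alpha$. We start with the model and the notations.

\subsection{Bifurcating autoregressive processes}
Let $\GG_n=\{0,1\}^n$ be the $n$-th generation of the binary tree. Following Guyon \cite{Guyon}, we consider the process defined by $X_\emptyset=x_\emptyset\in\RR$ and
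\[
X_{ui}=a_iX_u+b_i+\varepsilon_{ui},\qquad i\in\{0,1\}.
\]
The pairs $(\varepsilon_{u0},\varepsilon_{u1})$ are independent centered Gaussian vectors with variances $\sigma^2$ and covariance $\rho$, where $|\rho|<\sigma^2$. A random initial value is handled by conditioning. We write $\PP_x$ and $\EE_x$ when $x_\emptyset=x$, and $\Ff_n$ for the $\sigma$-field generated by the generations $0,\dots,n$. We denote by $\Pp(x,\cdot,\cdot)$ the density of $(X_0,X_1)$ under $\PP_x$.

The trait along a uniformly chosen lineage is the Markov chain $Y_n=a_{I_n}Y_{n-1}+b_{I_n}+\varepsilon_n$, where the $I_n$ are independent and uniform on $\{0,1\}$. We set $A_n=a_{I_1}\cdots a_{I_n}$. If $\mathfrak n_v$ denotes the density of $\Nn(0,v)$, the transition density of $Y$ is
\[
\Qq(x,y)=\tfrac12\,\mathfrak n_{\sigma^2}(y-a_0x-b_0)+\tfrac12\,\mathfrak n_{\sigma^2}(y-a_1x-b_1).
\]
We identify measures and kernels with their densities, and write $\langle\nu,f\rangle=\int f\,d\nu$.

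\subsection{Assumption on the coefficients}
The following assumption is in force throughout.

\begin{hyp}\label{hyp:a}
We have $0<a_1<1<a_0$.
\end{hyp}

We set
\[
m(p)=\frac{a_0^p+a_1^p}{2},\qquad \ell=\log\frac{a_0}{a_1},\qquad \omega=\frac{\log a_0}{\ell}\in(0,1),\qquad \theta=\frac1\ell\log\frac{1-\omega}{\omega}.
\]
The function $m$ is strictly convex on $\RR$, larger than $1/2$, and minimal at $\theta$. We have $\theta>0$ if and only if $a_0a_1<1$. In this case $Y_n$ converges in distribution to its unique invariant law $\mu$ (see \cite{Ver}), and we set $\mu^\vt(x,x_0,x_1)=\mu(x)\Pp(x,x_0,x_1)$. Our results involve the scale
\[
r_n=\lambda^n n^{-\kappa},\qquad \lambda=m(\max(\theta,-1)),\qquad
\kappa=\begin{cases}3/2&\text{if $\theta>-1$ and $\theta\notin\ZZ$,}\\ 1/2&\text{if $\theta\ge-1$ and $\theta\in\ZZ$,}\\ 0&\text{if $\theta<-1$.}\end{cases}
\]
Let $\OO$ be the closure of $\{n\omega,\ n\ge0\}$ in $\RR/\ZZ$, and let $d\tau$ be its Haar probability. This group is the whole circle if $\omega$ is irrational, and is cyclic of order at least $2$ otherwise.

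\begin{rem}\label{rem:fail}
Assumptions 1.2 and 1.3 of \cite{BP} provide $\alpha<1$ and a function $V$, with all moments under $\mu$, such that $|\Qq^nf-\langle\mu,f\rangle|\le M\|f\|_\infty\alpha^nV$. This is impossible under Assumption \ref{hyp:a}. Indeed, let $f=\mathbf 1_{[-1,1]}$. The chain started at $0$ is tight, and it differs from the chain started at $x$ by $A_nx$. So $\Qq^nf(x)\le\langle\mu,f\rangle/2$ as soon as $a_1^n|x|$ exceeds a constant. Hence $V$ grows at least like a power of $|x|$, and $\mu$ has all moments. But $\mu$ is a mixture of Gaussian laws whose variance is distributed as $\sigma^2\sum_{n\ge0}A_n^2$. Its absolute moment of order $p$ is thus at least $c_p\,m(p)^n$ for all $n$, and $m(p)>1$ for large $p$.
\end{rem}

Section \ref{sec:est} recalls the estimators. Section \ref{sec:exp} states the almost sure expansion, which is our main result, and Section \ref{sec:clt} draws its consequences for the estimators. Examples are given in Section \ref{sec:num}. The proofs occupy Sections \ref{sec:p1}--\ref{sec:p3}, and rely on a local limit theorem proved in Section \ref{sec:app}.

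\section{Kernel estimators and the predicted density $D_n$}\label{sec:est}

Let $K_0$ be a bounded symmetric probability density with a finite second moment. Let $h=h_n\to0$ and $K_h=h^{-1}K_0(\cdot/h)$. The estimators of \cite{BP} based on generation $n$ are
\begin{gather*}
\widehat\mu_n(x)=2^{-n}\sum_{u\in\GG_n}K_h(x-X_u),\\
\widehat\mu^\vt_n(x,x_0,x_1)=2^{-n}\sum_{u\in\GG_n}K_h(x-X_u)K_h(x_0-X_{u0})K_h(x_1-X_{u1}),
\end{gather*}
and $\widehat\Pp_n=\widehat\mu_n^\vt/\widehat\mu_n$, with $0/0=0$. We introduce
\[
Z_n=2^{-n}\sum_{u\in\GG_n}\delta_{X_u},\qquad D_n(y)=\langle Z_{n-1},\Qq(\cdot,y)\rangle,\qquad \xi_n=Z_n-D_n .
\]
Thus $D_n$ is the density of $\EE[Z_n|\Ff_{n-1}]$. The pairs of sisters in $\GG_n$ are independent given $\Ff_{n-1}$, so that
\begin{equation}\label{eq:var}
\EE\big[|\langle\xi_n,f\rangle|^2\,\big|\,\Ff_{n-1}\big]\le2^{1-n}\langle D_n,|f|^2\rangle .
\end{equation}
In particular, $\langle Z_n,f\rangle=\langle D_n,f\rangle+O(n2^{-n/2})$ a.s.\ for bounded $f$, and $\widehat\mu_n(x)=K_h*D_n(x)+O_\PP((2^nh)^{-1/2})$. Any error of larger order is therefore carried by $D_n$.

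\section{Almost sure expansion for $D_n$}\label{sec:exp}

The kernel $\Qq$ acts triangularly on polynomials, with diagonal entries $m(k)$, and $m$ is strictly decreasing on $(-\infty,\theta]$. So for each integer $0\le k\le\theta$ there is a unique monic polynomial $P_k$ of degree $k$ with $\Qq P_k=m(k)P_k$. We begin with the ergodic case.

\begin{thm}\label{thm:erg}
Assume that $a_0a_1<1$. There exist non-zero bounded real analytic functions $\chi_k$, $0\le k<\theta$, with $\chi_0=\mu$, such that the following holds.
\begin{itemize}
\item[(i)] If $0\le k<\theta$ and $2m(k)^2>1$, then $m(k)^{-n}\langle Z_n,P_k\rangle$ converges a.s.\ to a limit $W_k$, with $W_0=1$.
\item[(ii)] If $2\lambda^2>1$, there exists a random bounded continuous function $W$ on $\OO\times\RR$ such that a.s., uniformly in $y\in\RR$,
\[
D_n(y)=\sum_{0\le k<\theta}m(k)^n\,W_k\,\chi_k(y)+r_n\big(W(n\omega,y)+o(1)\big).
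\]
\item[(iii)] If $2\lambda^2\le1$, then a.s., uniformly in $y\in\RR$,
\[
D_n(y)=\sum_{0\le k<\theta,\ 2m(k)^2>1}m(k)^n\,W_k\,\chi_k(y)+O(n^22^{-n/2}).
\]
\end{itemize}
\end{thm}

Without ergodicity the sum is empty, and no condition on $\lambda$ is needed.

\begin{thm}\label{thm:nonerg}
Assume that $a_0a_1\ge1$. There exists a random bounded continuous function $W$ on $\OO\times\RR$ such that a.s.\ $\|D_n\|_\infty=O(r_n)$ and, locally uniformly in $y$,
\[
D_n(y)=r_n\big(W(n\omega,y)+o(1)\big).
\]
\end{thm}

\begin{proof}
Theorems \ref{thm:erg} and \ref{thm:nonerg} are proved in Section \ref{sec:p1}.
\end{proof}

The next result shows that these orders are exact and that the oscillation is really present.

\begin{thm}\label{thm:nondeg}
The variables $W_k$, $k\ge1$, have no atom. Let $W$ be as in Theorem \ref{thm:erg} (ii) or Theorem \ref{thm:nonerg}. There is a countable set $\mathcal Y\subset\RR$, not depending on $x_\emptyset$, such that the following holds.
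\begin{itemize}
\item[(i)] If $\kappa\ne3/2$, then $W(\tau,y)$ does not depend on $\tau$, and it is a.s.\ non-zero for each $y\notin\mathcal Y$.
\item[(ii)] If $\kappa=3/2$ and $y\notin\mathcal Y$, then a.s.
\[
\int_\OO W(\tau,y)\,e^{-2\ii\pi k\tau}\,d\tau\ne0\qquad\text{for all }k\in\ZZ .
\]
In particular, a.s.\ the sequence $W(n\omega,y)$ has no limit. For all but countably many $x_\emptyset$, it has no limit in distribution either.
\item[(iii)] If $a_0a_1\ge1$, then a.s.\ $W>0$ everywhere.
\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{sec:p2}.
\end{proof}

\begin{rem}
Fluctuations larger than $2^{-n/2}$ are described for bifurcating Markov chains by Bitseki Penda and Delmas \cite{BD2,BD1}, who study kernel estimators in \cite{BD3}. For branching Markov processes, see Dean and Horton \cite{DH}. These descriptions assume that finitely many eigenvalues dominate the rest of the spectrum. The weaker assumptions of Cloez and Zalduendo \cite{CZ} concern the Gaussian regimes. When $0<\theta<1$ and $2\lambda^2>1$, the error $D_n-\mu$ is of a different kind. It carries the factor $n^{-3/2}$ and, for irrational $\omega$, all the frequencies $e^{2\ii\pi k\omega}$, $k\in\ZZ$, contribute at leading order. To our knowledge, such fluctuations have not been described before for bifurcating Markov chains.

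Polynomial factors do occur in the laws of large numbers of Jonckheere and Saglietti \cite{JS} and of Louidor and Saglietti \cite{LS}, which are the results closest to Theorem \ref{thm:nonerg}. There the normalized mean semigroup converges to a kernel of rank one. Here it does not converge when $\kappa=3/2$.
\end{rem}

\begin{rem}
At the level of expectations, the exponents $0$, $1/2$, $3/2$ and the exponential tilt which produces them are well known. They appear for subcritical branching processes in random environment \cite{GKV}, for exponential functionals of random walks \cite{Xu} and, in the centered case, for random walks on the affine group \cite{LP}. Finitely many polynomial eigenfunctions followed by a continuous spectrum is also the structure of some of the diffusions of Wong \cite{Wong}. These analogies guide our proof. We do not treat negative coefficients or non-Gaussian noise.
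\end{rem}

\section{Asymptotic behavior of $\widehat\mu^\vt_n$ and $\widehat\Pp_n$}\label{sec:clt}

We fix $(x,x_0,x_1)\in\RR^3$ and evaluate $\widehat\mu_n^\vt$, $\mu^\vt$, $\widehat\Pp_n$ and $\Pp$ at this point. For $a_0a_1<1$, we set
\[
\alpha=\min_{0\le p\le1}m(p),\qquad
(\alpha_n,\ \mathcal E_n)=\begin{cases}(\alpha^n,\ W_1\chi_1(x))&\text{if }\theta>1,\\ (\alpha^nn^{-1/2},\ W(0,x))&\text{if }\theta=1,\\ (\alpha^nn^{-3/2},\ W(n\omega,x))&\text{if }\theta<1.\end{cases}
\]
The variable $\mathcal E_n$ is defined, and used, only when $2\alpha^2>1$.

\begin{thm}\label{thm:mu}
Assume that $a_0a_1<1$ and $h=2^{-n\gamma}$ with $\gamma\in(1/7,1/3)$. Let $\mathsf G$ be independent of $X$, with law $\Nn(0,\|K_0\|_2^6\,\mu^\vt)$.
\begin{itemize}
\item[(i)] If $2\alpha^2<2^{3\gamma}$, or if $2\alpha^2=2^{3\gamma}$ and $\theta\le1$, then $\sqrt{2^nh^3}\,(\widehat\mu^\vt_n-\mu^\vt)$ converges in distribution to $\mathsf G$.
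\item[(ii)] If $2\alpha^2=2^{3\gamma}$ and $\theta>1$, it converges in distribution to $\mathsf G+\Pp\,\chi_1(x)W_1$.
\item[(iii)] If $2\alpha^2>2^{3\gamma}$, then
\[
\alpha_n^{-1}(\widehat\mu^\vt_n-\mu^\vt)-\Pp\,\mathcal E_n\xrightarrow[n\to\infty]{}0\quad\text{in probability.}
\]
For $x$ outside a countable set, $\sqrt{2^nh^3}\,(\widehat\mu^\vt_n-\mu^\vt)$ is not tight. If moreover $\theta<1$, then for such $x$ and all but countably many $x_\emptyset$, the sequence $\alpha_n^{-1}(\widehat\mu^\vt_n-\mu^\vt)$ is tight but has no limit in distribution.
\end{itemize}
\end{thm}

As is usual for quotient estimators, the slow term cancels in $\widehat\Pp_n$. What Section \ref{sec:exp} adds is the exact normalization. We set $(v_n,V_n)=(1,\mu(x))$ if $a_0a_1<1$, and $(v_n,V_n)=(r_n,W(n\omega,x))$ otherwise. By Theorem \ref{thm:nondeg} (iii), $V_n$ a.s.\ stays in a compact subset of $(0,\infty)$.

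\begin{cor}\label{cor:P}
If $2^nv_nh^3\to\infty$ and $2^nv_nh^7\to0$, then
\[
\sqrt{2^nv_nV_nh^3}\,(\widehat\Pp_n-\Pp)\xrightarrow[n\to\infty]{(d)}\Nn(0,\|K_0\|_2^6\,\Pp).
\]
\end{cor}

\begin{proof}
Theorem \ref{thm:mu} and Corollary \ref{cor:P} are proved in Section \ref{sec:p3}.
\end{proof}

\section{Numerical examples}\label{sec:num}

The table gives rounded values of the constants. Here $\gamma_*=\frac13\log_2(2\alpha^2)$ is the threshold of Theorem \ref{thm:mu}.
\[
\begin{array}{c|cccccc}
(a_0,a_1)&\theta&\lambda&m(1)&\alpha&\gamma_*&\omega\\ \hline
(1.2,\,0.7)&1.245&0.948&0.95&0.95&0.284&\text{irrational}\\
(1.5,\,0.5)&0.488&0.966&1&0.966&0.300&\text{irrational}\\
(2,\,1/4)&1/3&0.945&1.125&0.945&0.279&1/3\\
(4,\,1/2)&-1/3&0.945&2.25&-&-&2/3
\end{array}
\]
In the second and third lines, $\alpha$ is smaller than the mean autoregressive coefficient $m(1)$. In the last two lines, the oscillation has period $3$.

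The first line, with $b_0=b_1=0$, is the example of \cite{BP}. We obtain a.s.
\[
D_n(y)=\mu(y)+0.95^n\,W_1\chi_1(y)+\lambda^nn^{-3/2}\big(W(n\omega,y)+o(1)\big).
\]
At $y=0$ the middle term vanishes and the last one does not (Remark \ref{rem:zero}). The kernel $\Qq$ also has a $\mu$-integrable quadratic eigenfunction, with eigenvalue $m(2)=0.965$. This eigenvalue is larger than $\alpha$, yet it plays no role.

\section{Proof of Theorems \ref{thm:erg} and \ref{thm:nonerg}}\label{sec:p1}

The letter $C$ denotes constants, which are deterministic unless otherwise stated. For $t>0$, we set
\[
\psi_i(t)=e^{\ii b_it-\sigma^2t^2/2},\qquad e_x(t)=e^{\ii tx},\qquad L\phi(t)=\tfrac12\sum_{i=0,1}\psi_i(t)\phi(a_it).
\]
Then $\EE_x[e^{\ii tY_n}]=L^ne_x(t)$. For $\phi\in L^1(0,\infty)$, let $\Ii\phi(y)=\pi^{-1}\re\int_0^\infty e^{-\ii ty}\phi(t)\,dt$. This is the inverse Fourier transform of $\phi$ extended by $\phi(-t)=\overline{\phi(t)}$. So $\Ii$ is injective and $\Qq^n(x,\cdot)=\Ii L^ne_x$.

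Suppose first that $\theta\ge0$, and let $J=\lfloor\theta\rfloor$. We have $m(2\theta)<2\lambda^2$, since $a_0^{2\theta}+a_1^{2\theta}<(a_0^\theta+a_1^\theta)^2$. We can thus fix $p\in(\theta,J+1)$ such that
\begin{equation}\label{eq:p}
m(2p)<2\lambda^2\qquad\text{and}\qquad m(p)<m(k)\ \text{ for all integers }0\le k<\theta.
\end{equation}
Define polynomials $q_k$ by $\sum_{j\le J}(\ii tx)^j/j!=\sum_{k\le J}P_k(x)q_k(t)$. Then $q_k(t)=(\ii t)^k/k!+O(t^{k+1})$ near $0$, and $q_J(t)=(\ii t)^J/J!$. We expand both sides of $Le_x(t)=\int\Qq(x,z)e^{\ii tz}dz$ at $t=0$ and use the linear independence of the $P_k$. This shows that $d_k=Lq_k-m(k)q_k$ is $O(t^{J+1})$ near $0$. As it is $O(t^J)$ at infinity, we get $|d_k(t)|\le Ct^p$, and then $|L^nd_k(t)|\le Cm(p)^nt^p$. For $k<\theta$, the function $\phi_k=q_k+\sum_{n\ge0}m(k)^{-n-1}L^nd_k$ therefore satisfies
\begin{equation}\label{eq:phi}
L\phi_k=m(k)\phi_k\qquad\text{and}\qquad|\phi_k(t)-q_k(t)|\le Ct^p .
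\end{equation}
It is non-zero by the second relation and has Gaussian decay by the first. So $\chi_k=\Ii\phi_k$ is non-zero, bounded and real analytic.

For $\theta<0$ we set $p=0$, and sums over $0\le k<\theta$ are empty. In all cases, let
\[
R_n(x,y)=\Qq^n(x,y)-\sum_{0\le k<\theta}m(k)^nP_k(x)\chi_k(y).
\]

\begin{lem}\label{lem:mean}
For all $n\ge1$ and $x,y\in\RR$, we have $|R_n(x,y)|\le Cr_n(1+|x|)^p$ if $\theta>0$, and $\Qq^n(x,y)\le Cr_n$ if $\theta\le0$. There is a continuous function $H$ on $\OO\times\RR^2$ such that, for each $x$,
\[
r_n^{-1}R_n(x,y)-H(n\omega,x,y)\to0 .
\]
The convergence is uniform in $y$ if $\theta>-1$, and locally uniform otherwise.
\end{lem}

\begin{proof}
Let $S$ be the random walk with steps $\zeta_0=-\log a_0=-\omega\ell$ and $\zeta_1=-\log a_1=(1-\omega)\ell$, taken with probabilities $a_0^\theta/(2m(\theta))=1-\omega$ and $a_1^\theta/(2m(\theta))=\omega$. It is centered, and $S_n$ belongs to $\Lambda_n=-n\omega\ell+\ell\ZZ$. Let $B(s,s')=\PP(s+S_1=s')$. We define a complex kernel $T$ by
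\begin{equation}\label{eq:T}
T(s,s+\zeta_i)=B(s,s+\zeta_i)\,\psi_i(e^{-s}),
\end{equation}
and $T=0$ elsewhere. The asymptotics of $T^n$ are given in Lemma \ref{lem:walk}, from which we take the notations $T^*,G,U,U^*,c_0,c_1$.

Let $\phi^\circ(s)=e^{\theta s}\phi(e^{-s})$, so that $(L\phi)^\circ=m(\theta)\,T\phi^\circ$. Let $\Delta_x=e_x-\sum_{0\le k<\theta}P_k(x)\phi_k$, so that $R_n(x,\cdot)=\Ii L^n\Delta_x$. For $\theta\ge-1$, the change of variable $t=e^{-s}$ gives
\begin{equation}\label{eq:rep}
R_n(x,y)=\frac{\lambda^n}{\pi}\re\int_\RR E_y(s)\,T^n\Delta_x^\circ(s)\,ds,\qquad E_y(s)=\exp\big(-(1+\theta)s-\ii ye^{-s}\big).
\end{equation}
We shall repeatedly use that, for $\epsilon>0$, the function $G(s)e^{-\epsilon s}$ is integrable and is summable uniformly over the cosets of $\ell\ZZ$.

For $\theta>-1$, we write $\Delta_x^\circ=\beta_x+F_x$. The constant $\beta_x$ equals $\ii^\theta P_\theta(x)/\theta!$ if $\theta$ is an integer, and $0$ otherwise. Then
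\begin{equation}\label{eq:F}
|F_x(s)|\le C(1+|x|)^p\,e^{-(p-\theta)s}.
\end{equation}
This is clear for $\theta<0$. For $\theta\ge0$, it follows from \eqref{eq:phi} and the inequality $|e^{\ii z}-\sum_{j\le J}(\ii z)^j/j!|\le C|z|^p$.

\emph{Case $\theta>-1$, $\theta\notin\ZZ$.} The bound follows from \eqref{eq:rep}, \eqref{eq:F} and \eqref{eq:bounds}. By \eqref{eq:limits} and dominated convergence, the limit holds uniformly in $y$ with
\begin{equation}\label{eq:H}
H(\tau,x,y)=\frac{c_1}{\pi}\re\int_\RR E_y(s)U(s)\Pi_x(s-\tau\ell)\,ds,\qquad \Pi_x(s)=\sum_{j\in\ZZ}(U^*F_x)(s+j\ell).
\end{equation}

\emph{Case $\theta\in\{0,1,2,\dots\}$.} The contribution of $F_x$ to \eqref{eq:rep} is at most $C\lambda^nn^{-3/2}(1+|x|)^p$. The estimates on $T^n1$ then give the bound and the limit, with
\begin{equation}\label{eq:Hint}
H(\tau,x,y)=P_\theta(x)\chi(y),\qquad \chi(y)=\frac{c_0}{\pi\,\theta!}\re\Big(\ii^\theta\int_\RR E_yU\,ds\Big).
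\end{equation}
For $\theta=0$, the bound is uniform in $x$ because $|\Delta_x^\circ|=1$.

\emph{Case $\theta=-1$.} The integral in \eqref{eq:rep} equals $\int\Delta^\circ_x\,T^{*n}E_y\,ds$. We have $|\Delta_x^\circ(s)|=e^{-s}$, $|E_y|=1$ and $|E_y(s)-1|\le|y|e^{-s}$. Lemma \ref{lem:walk} gives the bound and the limit, with
\[
H(\tau,x,y)=\frac{c_0}{\pi}\re\int_0^\infty e^{\ii tx}\,U^*(-\log t)\,dt.
\]

\emph{Case $\theta<-1$.} Given $(I_k)$, the density of $Y_n$ at $y$ is $A_n^{-1}f_n(y/A_n-x)$. Here $f_n$ is the Gaussian density with mean $\sum_{k=1}^nb_{I_k}/A_k$ and variance $\sigma^2\sum_{k=1}^nA_k^{-2}\ge\sigma^2/a_0^2$. Hence $\Qq^n(x,y)=\lambda^n\,\check\EE[f_n(y/A_n-x)]$, where under $\check\PP$ the $I_k$ are independent with $\check\PP(I_k=i)=1/(2\lambda a_i)$. This gives the bound. Since $\check\EE[\log a_{I_1}]=m'(-1)/\lambda>0$, the sequence $A_n$ grows exponentially, and $f_n$ converges uniformly to a Gaussian density $f_\infty$, $\check\PP$-a.s. We obtain the limit with $H(\tau,x,y)=\check\EE[f_\infty(-x)]$.
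\end{proof}

For $\theta>0$, the lemma shows that $\Qq^n(x,\cdot)\to\chi_0$ uniformly, so $\chi_0=\mu$. Next, we have $\Qq R_n(\cdot,y)=R_{n+1}(\cdot,y)$. Letting $n\to\infty$ with $n\omega\to\tau$, we get by dominated convergence
\begin{equation}\label{eq:eig}
\Qq H(\tau,\cdot,y)=\lambda H(\tau+\omega,\cdot,y).
\end{equation}
Therefore
\[
W^{(j)}(\tau,y)=\lambda^{-j}\langle Z_j,H(\tau-j\omega,\cdot,y)\rangle
\]
is a martingale in $j$. For $0\le j<n$, we set $u_{j,n}(y)=r_n^{-1}\langle Z_j,R_{n-j}(\cdot,y)\rangle$. We have
\begin{gather}
D_n=\sum_{0\le k<\theta}m(k)\langle Z_{n-1},P_k\rangle\chi_k+r_nu_{n-1,n},\label{eq:dec}\\
\langle Z_n,P_k\rangle=m(k)^nP_k(x_\emptyset)+\sum_{j=1}^nm(k)^{n-j}\langle\xi_j,P_k\rangle,\label{eq:Pk}\\
u_{j,n}(y)-u_{j-1,n}(y)=r_n^{-1}\langle\xi_j,R_{n-j}(\cdot,y)\rangle,\qquad \frac{r_{n-j}}{r_n}\le\frac{(1+j)^{3/2}}{\lambda^{j}}.\label{eq:inc}
\end{gather}

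\begin{lem}\label{lem:sum}
Assume that a.s.
\begin{equation}\label{eq:sum}
\sum_{j\ge1}\ \sup_{n>j}\|u_{j,n}-u_{j-1,n}\|_\infty<\infty .
\end{equation}
Then a.s.\ $W^{(j)}$ converges uniformly to a bounded continuous function $W$, the sequence $\|u_{n-1,n}\|_\infty$ is bounded, and $u_{n-1,n}-W(n\omega,\cdot)\to0$ with the same uniformity as in Lemma \ref{lem:mean}.
\end{lem}

\begin{proof}
For fixed $j$, the measure $Z_j$ has finite support. So Lemma \ref{lem:mean} shows that $\|u_{j,n}\|_\infty$ is bounded in $n$ and that $u_{j,n}-W^{(j)}(n\omega,\cdot)\to0$. Every point of $\OO$ is a limit point of $(n\omega)$. Hence $\|W^{(j)}-W^{(j-1)}\|_\infty$ is at most the $j$-th term of \eqref{eq:sum}, and $W^{(j)}$ converges uniformly. Both $\|W-W^{(j)}\|_\infty$ and $\|u_{n-1,n}-u_{j,n}\|_\infty$ are bounded by the tail of \eqref{eq:sum}. We conclude by letting $n\to\infty$ and then $j\to\infty$.
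\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erg}]
We set
\[
N_j=\sum_{k\le J}|\langle\xi_j,P_k\rangle|+\int_\RR G(s)\,\Big|\int F_x(s)\,\xi_j(dx)\Big|\,ds .
\]
We integrate \eqref{eq:rep} against $\xi_j(dx)$ and, in the term containing $F_x$, move the power of $T$ onto $E_y$. By \eqref{eq:bounds}, we get
\begin{equation}\label{eq:Nj}
|\langle\xi_j,R_{n-j}(\cdot,y)\rangle|\le Cr_{n-j}N_j\qquad\text{for all $n>j$ and $y\in\RR$.}
\end{equation}
By \eqref{eq:var}, \eqref{eq:F} and Minkowski's inequality, $\EE[N_j^2]\le C2^{-j}\EE[(1+|Y_j|)^{2p}]$. Applying Minkowski's inequality to the recursion for $Y$ (or subadditivity if $2p<1$), we find
\begin{equation}\label{eq:mom}
\EE[(1+|Y_j|)^{2p}]\le C(1+j)^{2p+1}\max(1,m(2p))^j,
\end{equation}
and the left-hand side is bounded if $m(2p)<1$.

Assume that $2\lambda^2>1$. By \eqref{eq:p}, there is $\lambda'\in(0,\lambda)$ with $\max(1,m(2p))<2\lambda'^2$. Then $N_j=O(\lambda'^j)$ a.s.\ and in $L^2$. Thus \eqref{eq:inc} and \eqref{eq:Nj} give \eqref{eq:sum}. By \eqref{eq:Pk}, the martingale in (i) converges a.s.\ and in $L^2$, and $\langle Z_n,P_k\rangle=m(k)^nW_k+O(\lambda'^n)$ a.s. Now (ii) follows from \eqref{eq:dec} and Lemma \ref{lem:sum}.

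Assume that $2\lambda^2\le1$. Then $m(2p)<1$, so $\EE[N_j^2]\le C2^{-j}$ and $N_j=O(j2^{-j/2})$ a.s. Summing \eqref{eq:Nj} over $j$, we get $r_n\|u_{n-1,n}\|_\infty=O(n^22^{-n/2})$. By \eqref{eq:Pk}, the same bound holds for $\langle Z_n,P_k\rangle$ if $2m(k)^2\le1$. If $2m(k)^2>1$, the martingale in (i) converges a.s.\ and in $L^2$, and $\langle Z_n,P_k\rangle=m(k)^nW_k+O(n2^{-n/2})$. This proves (i) and (iii).
\end{proof}

For $\theta\le0$, the above use of second moments is too crude. We replace it by a standard relative deviation inequality.

\begin{lem}\label{lem:int}
There is an a.s.\ finite random constant $C$ such that, for all $j\ge1$, all $\delta\in(0,1]$ and all bounded non-negative unimodal functions $f$,
\[
|\langle\xi_j,f\rangle|\le\delta\langle D_j,f\rangle+C\delta^{-1}j2^{-j}\|f\|_\infty .
\]
\end{lem}

\begin{proof}
We condition on $\Ff_{j-1}$ and cut $\RR$ into $2^j$ intervals of $D_j$-measure $2^{-j}$. There are at most $4^j$ unions $I$ of consecutive pieces. For each of them, $2^jZ_j(I)$ is a sum of independent variables in $[0,2]$, with mean $2^jD_j(I)$. By Bernstein's inequality, outside an event of probability $2e^{-2j}$,
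\[
|\xi_j(I)|\le C\Big(\sqrt{j2^{-j}D_j(I)}+j2^{-j}\Big).
\]
As $4<e^2$, the Borel--Cantelli lemma shows that this holds for all $j$ and all such $I$, with a random $C$. It extends to all intervals, since each one lies between two such unions (the smaller possibly empty) whose measures differ by at most $2^{1-j}$. This proves the claim for indicators of intervals. We conclude by integrating over the level sets of $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonerg}]
Given $(I_k)$, the variable $Y_n$ is Gaussian. Its mean is affine in $Y_0$, and its variance does not depend on $Y_0$, $b_0$ or $b_1$. So $\Qq^n(\cdot,y)$ is an average of $2^n$ unimodal functions. The average of their maxima is the value of $\Qq^n(0,0)$ in the model with $b_0=b_1=0$, which is at most $Cr_n$ by Lemma \ref{lem:mean}.

Recall that $2\lambda>1$. Lemma \ref{lem:int} with $\delta=(2\lambda)^{-j/2}$ and \eqref{eq:inc} give, with a random $C$,
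\[
|u_{j,n}-u_{j-1,n}|\le\epsilon_j(1+u_{j-1,n}),\qquad \epsilon_j=Cj^{5/2}(2\lambda)^{-j/2}.
\]
Thus $1+u_{j,n}\le(1+u_{0,n})\prod_{k\ge1}(1+\epsilon_k)$, which is bounded in $j$, $n$ and $y$. This yields \eqref{eq:sum}, and Lemma \ref{lem:sum} ends the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:nondeg}}\label{sec:p2}

The following lemma uses the stable pole.

\begin{lem}\label{lem:atom}
Let $f$ be a non-constant continuous complex function of polynomial growth such that $\Qq f=zf$ with $z\neq0$. Assume that the martingale $M_n=z^{-n}\langle Z_n,f\rangle$ is bounded in $L^2(\PP_x)$ for all $x$. Then its limit $M$ has no atom.
\end{lem}

\begin{proof}
Let $c(x)$ be the probability that two independent copies of $M$ under $\PP_x$ coincide. The pair $(X_0,X_1)$ has a positive density, so $\EE_x[M|\Ff_1]=M_1$ is not constant. Hence $c(x)<1$ for all $x$. Moreover, $\PP_x(M=w)\le c(x)^{1/2}$ for all $w$.

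We have $M=(2z)^{-n}\sum_{u\in\GG_n}M^u$, where given $\Ff_n$ the $M^u$ are independent and distributed as $M$ under $\PP_{X_u}$. Let $X'_n$ be the trait of the cell $11\cdots1\in\GG_n$. Conditioning on the other subtrees, we get $\PP(M=w|\Ff_n)\le c(X'_n)^{1/2}$. By L\'evy's zero-one law, $c(X'_n)\to1$ a.s.\ on $\{M=w\}$. Since $a_1<1$, the law of $X_n'$ converges in total variation to that of a Gaussian variable $X'$. So $\PP(M=w)\le\PP(c(X')>1-\delta)$ for all $\delta>0$, and the right-hand side tends to $0$ with $\delta$.
\end{proof}

Taking $f=P_k$, we obtain the claim on $W_k$.

We now turn to $W$. By \eqref{eq:var}, the $j$-th increment of the martingale $W^{(j)}(\tau,y)$ has second moment at most $2(2\lambda^2)^{-j}\EE[H(\tau-j\omega,Y_j,y)^2]$. This decreases geometrically, uniformly in $\tau$. For $\theta>0$, this follows from \eqref{eq:p} and \eqref{eq:mom}. For $\theta\le0$, we have $0\le H\le C$, so \eqref{eq:eig} bounds the expectation by $C\lambda^j$. In particular,
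\begin{equation}\label{eq:EW}
\EE[W(\tau,y)]=H(\tau,x_\emptyset,y).
\end{equation}
We set $f_{k,y}(x)=\int_\OO H(\tau,x,y)e^{-2\ii\pi k\tau}d\tau$ and $z_k=\lambda e^{2\ii\pi k\omega}$. By \eqref{eq:eig}, $\Qq f_{k,y}=z_kf_{k,y}$. The $k$-th Fourier coefficient of $W^{(j)}(\cdot,y)$ is $z_k^{-j}\langle Z_j,f_{k,y}\rangle$. By Lemma \ref{lem:atom}, \emph{the $k$-th Fourier coefficient of $W(\cdot,y)$ is a.s.\ non-zero whenever $f_{k,y}$ is not constant.}

\emph{Proof of (i).} Here $H$, and thus $W$, does not depend on $\tau$. If $\theta$ is a non-negative integer, the function $\chi$ in \eqref{eq:Hint} is real analytic. It is non-zero because $\Ii$ is injective and $U\not\equiv0$. We take for $\mathcal Y$ its zero set. Then $f_{0,y}$ is not constant for $\theta\ge1$ and $y\notin\mathcal Y$, while $W=\chi$ for $\theta=0$. If $\theta=-1$, then $f_{0,y}$ is non-zero and vanishes at infinity. If $\theta<-1$, it is a probability density. In both cases it is not constant.

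\emph{Proof of (ii).} Fix $k$, and suppose that $f_{k,y}(x)=f_{k,y}(0)$ for all $x$ and $y$. Let $\Pi_x^k(s)=\int_\OO\Pi_x(s-\tau\ell)\cos(2\pi k\tau)\,d\tau$. Taking real parts and using \eqref{eq:H}, we get
\[
\re\int_\RR E_y\,U\,(\Pi^k_x-\Pi^k_0)\,ds=0\qquad\text{for all $x$ and $y$.}
\]
As $\Ii$ is injective, $U(\Pi^k_x-\Pi^k_0)=0$. As $U(s)\ne0$ for large $s$, periodicity gives $\Pi_x^k=\Pi_0^k$. The $k$-th Fourier coefficient of $\Pi_x^k$ on $[0,\ell]$ is that of $\Pi_x$ multiplied by $\int_\OO\cos^2(2\pi k\tau)\,d\tau>0$. Hence
\[
\int_\RR U^*(s)\,(F_x-F_0)(s)\,e^{-2\ii\pi ks/\ell}\,ds=0\qquad\text{for all }x.
\]
We integrate this against a Schwartz function $w(x)$ such that $\widehat w(t)=\int e^{\ii tx}w(x)\,dx$ has compact support in $(0,\infty)$. Fubini's theorem applies by \eqref{eq:F}. All the moments of $w$ vanish, so the terms which are polynomial in $x$ disappear. We are left with
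\[
\int_\RR U^*(s)\,e^{\theta s-2\ii\pi ks/\ell}\,\widehat w(e^{-s})\,ds=0 .
\]
Since $\widehat w$ is an arbitrary test function on $(0,\infty)$, we get $U^*\equiv0$. This contradicts Lemma \ref{lem:walk}.

So for each $k$ there is an $x$ such that the real analytic function $y\mapsto f_{k,y}(x)-f_{k,y}(0)$ is non-zero. Let $\mathcal Y$ be the union over $k$ of the zero sets of these functions. For $y\notin\mathcal Y$, no $f_{k,y}$ is constant, which proves the first claim. The character $e^{2\ii\pi\tau}$ is not trivial on $\OO$, so $W(\cdot,y)$ is a.s.\ not constant. Each $W(\tau,y)$ is the limit of a deterministic subsequence of $W(n\omega,y)$, and this sequence therefore has no limit.

Finally, $f_{1,y}=z_1^{-1}\Qq f_{1,y}$ is real analytic and not constant, so it has countably many zeros. If $x_\emptyset$ is not one of them, then \eqref{eq:EW} shows that the law of $W(\tau,y)$ depends on $\tau$. There is then no limit in distribution.

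\emph{Proof of (iii).} We have $W\ge0$, and $W\not\equiv0$ a.s.\ by (i) and (ii). The function $\Qq(\cdot,y)$ is integrable and $\Qq^n\le Cr_n$. Passing to the limit in the Chapman--Kolmogorov equation, we get $\lambda H(\tau+\omega,x,y)=\int H(\tau,x,z)\Qq(z,y)\,dz$. The same relation holds for $W^{(j)}$, and by uniform convergence
\[
\lambda W(\tau+\omega,y)=\int W(\tau,z)\Qq(z,y)\,dz .
\]
If $W(\tau,y)=0$ at one point, then $W(\tau-j\omega,\cdot)\equiv0$ for all $j\ge1$, because $\Qq>0$. By continuity $W\equiv0$, which is excluded. \qed

\begin{rem}\label{rem:zero}
Let $b_0=b_1=0$, $1<\theta<2$ and $2\lambda^2>1$. Then $\phi_1$ is purely imaginary, so $\chi_1(0)=0$. Moreover $U,U^*\ge0$ and $\re(F_x-F_0)(s)=e^{\theta s}(\cos(xe^{-s})-1)$. By \eqref{eq:H}, $f_{0,0}(x)<f_{0,0}(0)$ for $x\neq0$. Hence $0<\limsup_n r_n^{-1}|D_n(0)-\mu(0)|<\infty$ a.s.
\end{rem}

\section{Proof of Theorem \ref{thm:mu} and Corollary \ref{cor:P}}\label{sec:p3}

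We first note that a.s.
\begin{equation}\label{eq:D}
D_n(x)\sim v_nV_n\qquad\text{and}\qquad\|D_n\|_\infty+\|D_n'\|_\infty=O(v_n).
\end{equation}
By Section \ref{sec:exp}, only the bound on $D_n'$ for $\theta\le0$ needs a proof. We have $|\partial_y\Qq(z,y)|\le C\sum_i\mathfrak n_{2\sigma^2}(y-a_iz-b_i)$, and each term is unimodal in $z$. Lemma \ref{lem:int} with $\delta=1$ gives $\|D_n'\|_\infty\le C(\|D_{n-1}\|_\infty+n2^{-n})=O(r_n)$.

Let $g_h(y)$ and $w_h(y)$ be the mean and the variance of $K_h(x_0-X_0)K_h(x_1-X_1)$ under $\PP_y$. The function $\Pp$ has bounded derivatives of all orders. So, uniformly in $y$,
\begin{equation}\label{eq:gh}
g_h(y)=\Pp(y,x_0,x_1)+O(h^2),\qquad h^2w_h(y)=\|K_0\|_2^4\,\Pp(y,x_0,x_1)+o(1).
\end{equation}
We write $k_h=K_h(x-\cdot)$.

\begin{lem}\label{lem:clt}
Assume that $2^nv_nh^3\to\infty$. Then
\begin{align*}
\widehat\mu_n(x)&=\langle D_n,k_h\rangle+O_\PP\big((v_n/2^nh)^{1/2}\big),\\
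\widehat\mu_n^\vt&=\langle D_n,k_hg_h\rangle+O_\PP\big((v_n/2^nh)^{1/2}\big)+(D_n(x)/2^nh^3)^{1/2}\,\Xi_n,
\end{align*}
where the conditional law of $\Xi_n$ given $\Ff_n$ converges in probability to $\Nn(0,\|K_0\|_2^6\,\Pp)$.
\end{lem}

\begin{proof}
By \eqref{eq:var} and \eqref{eq:D}, we have $\langle\xi_n,f_n\rangle=O_\PP((v_n/2^nh)^{1/2})=o_\PP(v_n)$ whenever $\|f_n\|_2^2\le C/h$. This applies to $k_h$, $k_hg_h$ and $h^3k_h^2w_h$. We define $\Xi_n=(2^nh^3/D_n(x))^{1/2}(\widehat\mu_n^\vt-\langle Z_n,k_hg_h\rangle)$, which gives the two decompositions.

Given $\Ff_n$, the variable $\Xi_n$ is a sum of independent centered terms, each bounded by $C(2^nh^3D_n(x))^{-1/2}\to0$. Its conditional variance is $\langle Z_n,h^3k_h^2w_h\rangle/D_n(x)$. By \eqref{eq:D} and \eqref{eq:gh}, this tends to $\|K_0\|_2^6\,\Pp$ in probability. We conclude by Lindeberg's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mu}]
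Since $\mu=\mu\Qq$, the function $\mu^\vt$ has bounded second derivatives. So $\langle\mu,k_hg_h\rangle=\mu^\vt+O(h^2)$, and $h^2=o((2^nh^3)^{-1/2})$ because $\gamma>1/7$. Lemma \ref{lem:clt} gives
\[
\widehat\mu^\vt_n-\mu^\vt=(2^nh^3)^{-1/2}\big(\mu(x)^{1/2}\,\Xi_n+o_\PP(1)\big)+\langle D_n-\mu,k_hg_h\rangle .
\]
If $2\alpha^2\le1$, the last term is $O(n^22^{-n/2})$ by Theorem \ref{thm:erg} (iii), and is negligible. If $2\alpha^2>1$, Theorem \ref{thm:erg} shows that it equals $\alpha_n(\Pp\,\mathcal E_n+o(1))$ a.s. The three regimes now follow from $2^nh^3\alpha^{2n}=(2\alpha^2/2^{3\gamma})^n$. In (ii), $\Xi_n$ is asymptotically independent of $W_1$, because $W_1$ is the a.s.\ limit of $\Ff_n$-measurable variables. The last two claims of (iii) follow from Theorem \ref{thm:nondeg} and the fact that $\chi_1$ has countably many zeros.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:P}]
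By \eqref{eq:gh}, we have $g_h(y)-\Pp=(y-x)\,\partial_x\Pp+O(h^2+(y-x)^2)$. The symmetry of $K_0$ and \eqref{eq:D} then give $\langle D_n,k_h(g_h-\Pp)\rangle=O(v_nh^2)$. Since $2^nv_nh^7\to0$, Lemma \ref{lem:clt} yields
\[
\widehat\mu_n^\vt-\Pp\,\widehat\mu_n(x)=(D_n(x)/2^nh^3)^{1/2}\big(\Xi_n+o_\PP(1)\big)
\]
and $\widehat\mu_n(x)=D_n(x)(1+o_\PP(1))$. We divide and use $D_n(x)\sim v_nV_n$.
\end{proof}

\section{Appendix}\label{sec:app}

We prove a local limit theorem for the kernel $T$ defined in \eqref{eq:T}. Such theorems are classical for walks killed on a half-line or outside a cone, and splitting the path into three blocks is a standard idea (see for example \cite{DW}). We give a complete proof because our killing is soft and complex-valued, and the lattice $\Lambda_n$ moves with $n$.

Let $T^*(s,s')=T(s',s)$, and let $|T|$ be the kernel $|T(s,s')|$. Let $\varsigma^2=\omega(1-\omega)\ell^2$ be the variance of $S_1$. We fix $c>0$ so small that, with $g(s)=\exp(-ce^{-2s})$,
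\begin{equation}\label{eq:hyp}
|T(s,s')|\le B(s,s')g(s)g(s'),\qquad|(B-T)(s,s')|\le CB(s,s')\min(1,e^{-s}).
\end{equation}
We set $G(s)=(1+s_+)g(s)$, $c_0=\sqrt{2/\pi}\,\varsigma^{-1}$ and $c_1=\sqrt{2/\pi}\,\ell\,\varsigma^{-3}$.

\begin{lem}\label{lem:walk}
For all $n\ge1$ and $s,s'\in\RR$,
\begin{equation}\label{eq:bounds}
|T|^n1(s)+|T^*|^n1(s)\le\frac{CG(s)}{\sqrt n},\qquad|T|^n(s,s')\le\frac{CG(s)G(s')}{n^{3/2}} .
\end{equation}
There exist continuous functions $U$ and $U^*$, bounded by $CG$ and equivalent to $s$ as $s\to+\infty$, such that
\begin{equation}\label{eq:limits}
\sqrt n\,T^n1\to c_0U,\qquad\sqrt n\,T^{*n}1\to c_0U^*,\qquad n^{3/2}T^n(s,s')-c_1U(s)U^*(s')\to0 .
\end{equation}
The last convergence is uniform over bounded $s,s'$ with $s'-s\in\Lambda_n$.
\end{lem}

\begin{proof}
We only use \eqref{eq:hyp} and the continuity of $s\mapsto T(s,s+\zeta_i)$. These properties are shared by $|T|$, and by $T^*$ with $-S$ in place of $S$.

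\emph{Step 1: upper bounds.} For a centered walk with finite non-zero variance, we have $\PP(\min_{1\le k\le n}S_k\ge-M)\le C(1+M)/\sqrt n$ for all $M\ge0$ and $n\ge1$ (see \cite{Koz}). The function $g$ is the distribution function of a law with a finite first moment. Hence
\[
|T|^n1(s)\le g(s)\,\EE\Big[g\big(s_++\min_{1\le k\le n}S_k\big)\Big]\le\frac{Cg(s)}{\sqrt n}\int g'(z)(1+s_++|z|)\,dz\le\frac{CG(s)}{\sqrt n},
\]
and likewise for $T^*$. We split $n$ into two halves and use $|T|^k\le B^k\le C/\sqrt{1+k}$ on the first. This gives
\begin{equation}\label{eq:half}
|T|^n(s,s')\le CG(s')/n .
\end{equation}
Splitting once more gives the second bound in \eqref{eq:bounds} for $n\ge2$. For $n=1$, it follows from \eqref{eq:hyp}.

\emph{Step 2: the function $U$.} Let $\eta_k^s$ be the complex measure $T^k(B-T)(s,\cdot)$. By \eqref{eq:hyp} and \eqref{eq:bounds},
\begin{equation}\label{eq:eta}
\int(1+|z|)\,|\eta^s_k|(dz)\le CG(s)k^{-3/2}\qquad\text{for }k\ge1 .
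\end{equation}
So $U(s)=s-\sum_{k\ge0}\int z\,\eta_k^s(dz)$ is well defined and continuous. Each term of the series tends to $0$ as $s\to+\infty$. By dominated convergence, $U(s)/s\to1$. We define $U^*$ in the same way from $T^*$. We shall use the identity
\begin{equation}\label{eq:duh}
T^n=B^n-\sum_{k=0}^{n-1}T^k(B-T)B^{n-1-k}.
\end{equation}

\emph{Step 3: a weak limit.} Let $s_n\to s$ and $\nu_n=\sqrt n\sum_zT^n(s_n,z)\,\delta_{z/\sqrt n}$. By \eqref{eq:bounds}, the total variation of $\nu_n$ is bounded, and $|\nu_n|((-\infty,\epsilon])\le C(\epsilon^2+1/n)$. We apply \eqref{eq:duh}, written for $|T|$, to the identity function. With \eqref{eq:eta}, this shows that $\int z\,|\nu_n|(dz)\le\sum_zz_+|T|^n(s_n,z)$ is bounded above, the negative values of $z$ being controlled by \eqref{eq:bounds}. Hence $(|\nu_n|)$ is tight, and every weak limit point of $(\nu_n)$ is carried by $(0,\infty)$.

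Fix $t\in\RR$. Let $\Phi=\EE[e^{\ii tS_1/\sqrt n}]$ and $f_k(z)=\operatorname{Im}(\Phi^{-k}e^{\ii tz/\sqrt n})$. Then $Bf_{k+1}=f_k$, and \eqref{eq:duh} gives
\[
\sqrt n\,T^nf_n(s_n)=\sqrt n\,f_0(s_n)-\sum_{k=0}^{n-1}\int\sqrt n\,f_{k+1}\,d\eta_k^{s_n}.
\]
As $S$ is centered, $\arg\Phi=O(n^{-3/2})$ and $|\Phi|^{-n}\to e^{\varsigma^2t^2/2}$. So $\sqrt n\,|f_k(z)|\le C(1+|z|)$ for $k\le n$, and $\sqrt n\,f_k(z)\to tz$ locally uniformly for fixed $k$. By \eqref{eq:eta}, the right-hand side tends to $tU(s)$. The left-hand side equals $e^{\varsigma^2t^2/2}\int\sin(tz)\,\nu_n(dz)+o(1)$. A finite complex measure on $(0,\infty)$ is determined by its sine transform. We conclude that, weakly,
\[
\nu_n\to U(s)\varrho(z)\,dz,\qquad\varrho(z)=\sqrt{2/\pi}\,\varsigma^{-3}\,z_+\,e^{-z^2/2\varsigma^2}.
\]
The total mass of $\varrho$ is $c_0$. This gives the first two limits in \eqref{eq:limits}, and then $|U|+|U^*|\le CG$.

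\emph{Step 4: the local limit.} It is enough to consider, along a subsequence, points $s_n\to s$ and $s_n'\to s'$ with $s_n'-s_n\in\Lambda_n$. Fix $\epsilon\in(0,1)$, and write $n=2k+k'$ with $k=\lfloor n/(2+\epsilon)\rfloor$. By \eqref{eq:duh},
\[
T^kB^{k'}T^k-T^n=\sum_{j=k}^{k+k'-1}T^j(B-T)B^{k+k'-1-j}T^k .
\]
By \eqref{eq:eta} and \eqref{eq:half}, the modulus of this kernel at $(s_n,s_n')$ is at most $Ck'k^{-5/2}\le C\epsilon n^{-3/2}$ for large $n$. By the de Moivre--Laplace theorem, $\sqrt k\,B^{k'}(z,z')=\ell\,\mathfrak n_{\epsilon\varsigma^2}((z'-z)/\sqrt k)+o(1)$, uniformly over $z'-z\in\Lambda_{k'}$. Step 3, applied to $T$ and to $T^*$, then gives
\[
k^{3/2}\,T^kB^{k'}T^k(s_n,s_n')\to\ell\,U(s)U^*(s')\iint\varrho(z)\,\mathfrak n_{\epsilon\varsigma^2}(z'-z)\,\varrho(z')\,dz\,dz' .
\]
Letting $\epsilon\to0$, we obtain the last limit in \eqref{eq:limits}, since $2^{3/2}\ell\int\varrho^2=c_1$.
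\end{proof}

\end{document}
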